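\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\id}{\mathbb{I}}
\newcommand{\avg}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lam}{\bm\Lambda}
\newcommand{\sig}{\bm\Sigma}
\newcommand{\om}{\bm\Omega}
\newcommand{\omd}{\bm\Omega^{\rm d}}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bC}{\bm C}
\newcommand{\bD}{\bm D}\newcommand{\bE}{\bm E}\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}\newcommand{\bJ}{\bm J}\newcommand{\bK}{\bm K}
\newcommand{\bL}{\bm L}\newcommand{\bM}{\bm M}\newcommand{\bO}{\bm O}
\newcommand{\bQ}{\bm Q}\newcommand{\bR}{\bm R}\newcommand{\bS}{\bm S}
\newcommand{\bT}{\bm T}\newcommand{\bU}{\bm U}\newcommand{\bV}{\bm V}
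\newcommand{\bW}{\bm W}\newcommand{\bY}{\bm Y}\newcommand{\bZ}{\bm Z}
\newcommand{\bd}{\bm d}\newcommand{\be}{\bm e}\newcommand{\bh}{\bm h}
\newcommand{\bp}{\bm p}\newcommand{\bq}{\bm q}\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}
\newcommand{\bxi}{\bm\xi}

\title{The multivariate Kyle model with several auctions:\\ How asymmetric can cross-impact be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a single auction, the impact matrix of the multivariate Kyle model is symmetric. We determine how much of this property is left when one risk-neutral, perfectly informed insider trades $n\ge2$ Gaussian assets over $N\ge2$ auctions, with Gaussian noise trading whose non-degenerate covariance may change deterministically between auctions. We prove that the linear equilibrium exists and is unique, and that symmetry fails for generic markets with two auctions. The asymmetry $|\lam-\lam^\top|/(2|\lam|)$, in Frobenius norm, is always below $\cos(\pi/(n+1))$. This constant is optimal for every $n$ and at every auction but the last. The symmetric Kyle estimator of cross-impact can therefore be inconsistent. Yet, for large samples and with errors weighted by the inverse return covariance, it misses less than $1/9$ of the variance of returns. For two assets the optimal constant is $1/28$.
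\end{abstract}

\tableofcontents

\section{Introduction}

Does buying one asset move the price of a second exactly as much as buying the second moves the price of the first? Calibrations of cross-impact often take this for granted. When the same impact matrix applies to successive trades, any asymmetry opens the door to price manipulation \cite{HS04,SL19}, and symmetry has accordingly been adopted as an axiom \cite{TMB22} and as a standing assumption in optimal execution \cite{AKU25}. Measured responses, on the other hand, are not symmetric \cite{WNG18,GMBB18}. It is thus useful to know what equilibrium really requires.

The sharpest answer so far concerns a single auction. Building on Caball\'e and Krishnan \cite{CK94}, Garc\'ia del Molino, Mastromatteo, Benzaquen and Bouchaud \cite{GMBB18} proved that the $n$-asset Kyle model with one insider has a unique linear equilibrium, whose impact matrix is symmetric and positive definite (SPD). They turned this result into an estimator of cross-impact. For one asset, uniqueness of the linear equilibrium holds with any number of auctions \cite{Kyle85}. Several assets and several dates have been combined by Vitale \cite{Vit12}, for a risk-averse insider, and in continuous time in \cite{Las04,BCEL20}. Recently Ekren, Nikitopoulos and Vy \cite{ENV26} allowed the noise covariance to vary in continuous time, within a class of pricing rules that are SPD by definition. For discrete auctions with arbitrary noise covariances, we know of no uniqueness theorem and of no result on the size of the asymmetry.

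Here we keep the agents of \cite{GMBB18} and give them more than one auction, each with its own noise covariance. We find that (i) existence and uniqueness of the linear equilibrium hold for any number of assets and auctions, (ii) symmetry is generically lost with two auctions, and (iii) what replaces it is a bound on the asymmetry with the exact constant $\cos(\pi/(n+1))$. This constant vanishes for one asset, equals $1/2$ for two, and tends to $1$, the value for an antisymmetric matrix, as $n$ grows. The symmetry theorem of \cite{GMBB18} therefore does not extend to two auctions, even approximately, although its uniqueness statement extends in full.

Two of our tools are borrowed. The proof of uniqueness follows the pattern of the monotonicity argument of Lasry and Lions \cite{LL07}. The geometric step in the bound comes from the description of numerical ranges of contractions by Poncelet polygons, due to Gau and Wu and to Mirman \cite{GW03,Mir98}. For nilpotent contractions the constant $\cos(\pi/(n+1))$ is that of Haagerup and de la Harpe \cite{HH92}. Our contribution is to find the monotonicity inequality and the contraction inside the Kyle model, and to construct markets that approach the bound.

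Section~\ref{sec:model} sets up the model. Section~\ref{sec:eq} solves it and states the optimal bound, which Section~\ref{sec:int} illustrates. Section~\ref{sec:imp} turns to estimation. The longer proofs are in the appendices.

Matrices and vectors are set in bold. We write $\succeq$ and $\succ$ for the order on Hermitian matrices, $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

\section{The Sequential Multivariate Kyle Model}\label{sec:model}

\subsection{The Model}

An informed trader (IT), a noise trader (NT) and a competitive market maker (MM) exchange $n$ assets at auctions $t=1,\dots,N$.
\begin{enumerate}
\item The fundamental value $\bv\sim\mathcal N(\bp_0,\sig_0)$ is disclosed to the IT before the first auction, and to the others after the last.
\item At auction $t$ the NT submits $\bu_t\sim\mathcal N(0,\om_t)$. The vectors $\bv,\bu_1,\dots,\bu_N$ are independent. The IT submits a square-integrable order $\bx_t$, which is a function of $\bv$ and of the past order flows $\by_1,\dots,\by_{t-1}$.
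\item The MM sees $\by_t=\bx_t+\bu_t$ and absorbs it at a price $\bp_t$.
\end{enumerate}
We call \emph{market} a list $(\sig_0,\om_1,\dots,\om_N)$ of SPD matrices. It is known to all agents.

\begin{definition}[Linear equilibrium]
A linear equilibrium consists of prices $\bp_t$ affine in $(\by_1,\dots,\by_t)$ and orders $\bx_t$ affine in $(\bv,\by_1,\dots,\by_{t-1})$, such that:
\begin{enumerate}
\item given the pricing rule, the orders maximise $\avg\sum_t\bx_t^\top(\bv-\bp_t)$ among all strategies;
\item given the orders, $\bp_t=\avg[\bv\,|\,\by_1,\dots,\by_t]$ for every $t$.
\end{enumerate}
\end{definition}
No Markov structure is imposed. For $N=1$ this is the model of \cite{GMBB18}.

\subsection{Observables}

\paragraph{Impact and asymmetry} The impact matrix $\lam_t$ is the coefficient of $\by_t$ in $\bp_t$. We measure its asymmetry by the index used in \cite{GMBB18}, which we compute with the Frobenius norm:
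\[
\alpha(\lam)=\frac{|\lam-\lam^\top|}{2|\lam|}\in[0,1].
\]

\paragraph{Volumes} Let $\bQ_t$ be the covariance of $\bx_t$ and $\omd_t=\om_t+\bQ_t$ the dressed volume covariance. We call \emph{informed ratios} at auction $t$ the eigenvalues $\bq=(q_1,\dots,q_n)$ of $\bQ_t\om_t^{-1}$. With one auction they all equal $1$, which is the camouflage property of \cite{GMBB18}.

\paragraph{Change of basis} The assets can be repackaged into $n$ portfolios by an invertible matrix $\bL$. Prices are multiplied by $\bL$ and quantities by $\bL^{-\top}$, so profits are unchanged and equilibria are mapped to equilibria, with
\begin{equation}\label{eq:basis}
\lam_t\mapsto\bL\lam_t\bL^\top,\qquad \sig_0\mapsto\bL\sig_0\bL^\top,\qquad \om_t\mapsto\bL^{-\top}\om_t\bL^{-1}.
\end{equation}
The informed ratios are invariant under \eqref{eq:basis}, and so is the property of $\lam_t$ being symmetric.

\section{Equilibrium strategies}\label{sec:eq}

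\subsection{Linear equilibrium}

We start with the matrix form of Kyle's difference equations \cite{Kyle85}. The proofs for this subsection are in App.~\ref{app:sol}.

\begin{proposition}\label{prop:eqs}
The linear equilibria are exactly the rules
\[
\bx_t=\bB_t(\bv-\bp_{t-1}),\qquad \bp_t=\bp_{t-1}+\lam_t\by_t,
\]
in which each $\lam_t$ is invertible and the following equations hold. Put $\bK_t=\lam_t^{-1}$, $\bM_t=\id-\lam_t\bB_t$, $\bQ_t=\bB_t\sig_{t-1}\bB_t^\top$ and $\bA_N=0$. Then, for $t=1,\dots,N$,
\begin{gather}
\lam_t\omd_t=\sig_{t-1}\bB_t^\top,\qquad \sig_t=\bM_t\sig_{t-1},\label{eq:MM}\\
\bW_t:=\bK_t+\bK_t^\top-\bA_t\succ0,\qquad \bW_t\bM_t=\bK_t,\qquad \bA_{t-1}=\bK_t^\top\bW_t^{-1}\bK_t.\label{eq:IT}
\end{gather}
\end{proposition}

Eq.~\eqref{eq:MM} is the MM's filter, which runs forward in time; $\sig_t$ is the conditional covariance of $\bv$ after auction $t$. Eq.~\eqref{eq:IT} is the IT's dynamic programme, which runs backward. Up to a constant, the IT expects to earn $\frac12(\bv-\bp_t)^\top\bA_t(\bv-\bp_t)$ after auction $t$. Note that $\bA_t\succ0$ for $t<N$.

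\begin{theorem}[Existence and uniqueness]\label{th:unique}
For all $n,N\ge1$, every market has exactly one linear equilibrium.
\end{theorem}

\subsection{Impact matrices of the equilibrium solution}

\begin{proposition}[A hidden contraction]\label{prop:contr}
In equilibrium, put $\bV_t=\bW_t^{-1}$ and $\bC_t=\bV_t^{1/2}\bQ_t\om_t^{-1}\bV_t^{-1/2}$. Then
\begin{gather}
\lam_t=\bV_t(\id+\bQ_t\om_t^{-1})=\bV_t^{1/2}(\id+\bC_t)\bV_t^{1/2},\label{eq:fact}\\
\lam_t^\top\bA_t\lam_t=\bV_t^{1/2}(\id-\bC_t^\top\bC_t)\bV_t^{1/2}.\label{eq:defect}
\end{gather}
Moreover $\lam_t+\lam_t^\top\succ0$. For $t<N$ we have $\|\bC_t\|<1$, and the informed ratios lie in $(0,1)$. At the last auction $\bC_N=\id$, so $\lam_N$ is SPD and $\bQ_N=\om_N$.
\end{proposition}

\begin{proof}
We omit the index $t$. By \eqref{eq:MM}, $\bB$ is invertible, $\bQ\succ0$ and $\bB\lam=\bQ(\omd)^{-1}$. By \eqref{eq:IT},
\[
\bV=\bM\lam=\lam(\id-\bB\lam)=\lam\om(\omd)^{-1},
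\]
which gives \eqref{eq:fact}. Next, $\lam^\top\bA\lam=\lam+\lam^\top-\lam^\top\bW\lam$. This shows that $\lam+\lam^\top\succ0$, and inserting \eqref{eq:fact} gives \eqref{eq:defect}. The eigenvalues of $\bC$ are the informed ratios. They are positive, being the eigenvalues of a product of two SPD matrices. If $t<N$, then $\bA\succ0$ and $\|\bC\|<1$. If $t=N$, then $\bC$ is orthogonal with positive eigenvalues, so $\bC=\id$.
\end{proof}

For $N=1$ we recover the symmetry theorem of \cite{GMBB18}, and we see that it rests on the absence of a future. Before the last auction, equilibrium imposes nothing beyond the contraction property (proof in App.~\ref{app:real}).

\begin{proposition}[Every such contraction occurs]\label{prop:real}
Let $1\le t<N$, and let $\bV,\bQ,\om$ be SPD with $\|\bV^{1/2}\bQ\om^{-1}\bV^{-1/2}\|<1$. There is a market with $N$ auctions whose equilibrium has $(\bV_t,\bQ_t,\om_t)=(\bV,\bQ,\om)$. In particular, if a real matrix $\bC$ is diagonalisable with positive eigenvalues and $\|\bC\|<1$, then some market has $\lam_t=\id+\bC$, with the eigenvalues of $\bC$ as informed ratios.
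\end{proposition}

\begin{example}[One-way cross-impact]\label{ex:2d}
Take two assets and two auctions, with
\[
\sig_0=\begin{pmatrix}4680&900\\900&450\end{pmatrix},\quad
\om_1=\begin{pmatrix}41&8\\8&4\end{pmatrix},\quad
\om_2=\begin{pmatrix}123&-57\\-57&27\end{pmatrix}.
\]
Eqs.~\eqref{eq:MM} and \eqref{eq:IT} are solved by
\[
\lam_1=\begin{pmatrix}4&2\\0&5\end{pmatrix},\qquad
\bB_1=\frac1{120}\begin{pmatrix}5&6\\0&8\end{pmatrix},\qquad
\lam_2=\begin{pmatrix}5&5\\5&10\end{pmatrix},\qquad \bB_2=\tfrac12\lam_2^{-1}.
\]
For the verification, one has $\bA_1=\bB_2$, $\bW_1=\frac3{10}\id$, $\bQ_1=\left(\begin{smallmatrix}13&4\\4&2\end{smallmatrix}\right)$ and $\sig_1=300\left(\begin{smallmatrix}12&2\\2&1\end{smallmatrix}\right)$. At the first auction, buying the second asset raises the price of the first, while buying the first has no effect on the second. By Theorem~\ref{th:unique}, there is no other linear equilibrium.
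\end{example}

The asymmetry in this example is the rule rather than the exception.

\begin{proposition}[Symmetry is not generic]\label{prop:generic}
For $N=2$, the matrix $\lam_1$ is symmetric if and only if $\om_1\sig_0\om_2=\om_2\sig_0\om_1$. If $n\ge2$, this fails on an open dense set of markets.
\end{proposition}

\begin{proof}
Both properties are invariant under \eqref{eq:basis}, so we may take $\om_1=\id$. The condition then says that $\sig_0$ and $\om_2$ commute, which for $n\ge2$ is a non-trivial polynomial constraint. If they commute, a rotation makes the market diagonal. The $n$ scalar equilibria then form an equilibrium, which is the only one by Theorem~\ref{th:unique}.

Conversely, if $\lam_1=\bV_1(\id+\bQ_1)$ is symmetric, then $\bV_1$ and $\bQ_1$ commute. In a common orthonormal eigenbasis, the matrices $\bM_1=\bV_1\bK_1$, $\bB_1=\bK_1(\id-\bM_1)$, $\sig_0=\bB_1^{-1}\bQ_1\bB_1^{-\top}$, $\sig_1$ and $\bA_1$ are all diagonal. Since $\bC_2=\id$, we have $\bM_2=\frac12\id$ and $\bB_2=\frac12\bK_2=\bA_1$. Hence $\om_2=\bQ_2=\bA_1\sig_1\bA_1$ is diagonal too.
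\end{proof}

The first half of this argument works for any $N$. In particular, all impact matrices are symmetric when the $\om_t$ are proportional to one another. Asymmetry requires a change in the \emph{shape} of the noise covariance.

\subsection{The largest possible asymmetry}

For $n\ge2$ and $\bq\in(0,1)^n$, let $\varphi(\bq)$ be the solution in $(0,\pi/2)$ of
\begin{equation}\label{eq:phi}
\varphi+\sum_{j=1}^n\arctan\Big(\frac{1-q_j}{1+q_j}\tan\varphi\Big)=\pi .
\end{equation}
The left side increases from $0$ to $(n+1)\pi/2$, stays below $(n+1)\varphi$, and tends to $(n+1)\varphi$ as $\bq\to0$. So $\varphi(\bq)$ is well defined, exceeds $\pi/(n+1)$, and tends to $\pi/(n+1)$ as $\bq\to0$. Our main result, proved in App.~\ref{app:asym}, is the following.

\begin{theorem}[Optimal bound on the asymmetry]\label{th:main}
Let $n\ge2$ and $1\le t<N$.
\begin{enumerate}
\item In every market, if $\bq$ are the informed ratios at auction $t$, the linear equilibrium satisfies $\alpha(\lam_t)<\cos\varphi(\bq)$.
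\item For any distinct $q_1,\dots,q_n\in(0,1)$, the supremum of $\alpha(\lam_t)$ over the markets with these informed ratios at auction $t$ equals $\cos\varphi(\bq)$.
\end{enumerate}
Consequently, over all markets with $n$ assets and $N$ auctions,
\[
\sup\alpha(\lam_t)=\cos\frac{\pi}{n+1},
\]
and the supremum is not attained.
\end{theorem}

\section{Interpretation}\label{sec:int}

\subsection{The angle of the impact matrix}

The index $\alpha$ depends on how the assets are packaged. For a real matrix $\lam$ with $\lam+\lam^\top\succ0$, a quantity that is invariant under \eqref{eq:basis} is the angle
\[
\theta(\lam)=\max_{\bxi\in\mathbb C^n\setminus\{0\}}|\arg\bxi^*\lam\bxi|\in[0,\pi/2).
\]

\begin{lemma}\label{lem:angle}
For $n\ge2$, the supremum of $\alpha(\bL\lam\bL^\top)$ over invertible real $\bL$ is $\sin\theta(\lam)$.
\end{lemma}

\begin{proof}
Let $\bS$ and $\bT$ be the symmetric and antisymmetric parts of $\lam$. Then $\tau=\tan\theta(\lam)$ is the least number such that $\tau\bS\pm i\bT\succeq0$. Therefore
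\[
0\le\tr\big[(\tau\bS+i\bT)(\tau\bS-i\bT)\big]=\tau^2|\bS|^2-|\bT|^2 .
\]
As $|\lam|^2=|\bS|^2+|\bT|^2$, we get $\alpha\le\sin\theta$, and this holds in every basis. Conversely, choose a basis in which $\bS=\id$ and $\bT$ is block diagonal with first block $\left(\begin{smallmatrix}0&\tau\\-\tau&0\end{smallmatrix}\right)$. Apply $\bL=\diag(1,1,\epsilon,\dots,\epsilon)$ and let $\epsilon\to0$.
\end{proof}

Theorem~\ref{th:main} thus says that the supremum of the angle of an equilibrium impact matrix is $\frac\pi2-\frac\pi{n+1}$.

\begin{example}[Two assets]
For $n=2$, the addition formula for the tangent solves \eqref{eq:phi}, and the bound reads
\[
\alpha(\lam_t)<\tfrac12\sqrt{(1-q_1)(1-q_2)} .
\]
It vanishes as one approaches the camouflage value $q_j=1$. Asymmetry is only possible to the extent that the IT holds back for later auctions. In Example~\ref{ex:2d}, $\bq=(\frac15,\frac12)$, the bound is about $0.32$, and $\alpha\approx0.21$.
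\end{example}

\begin{example}[A chain of assets]
Let $\bJ$ have ones just above the diagonal and zeros elsewhere. For distinct $q_j\in(0,\epsilon)$ and $\epsilon<\frac12$, Proposition~\ref{prop:real} gives a market with
\[
\lam_t=\id+\diag(\bq)+(1-2\epsilon)\bJ .
\]
Each asset pushes its predecessor and is not pushed back. The vector with entries $\xi_j=e^{ij\chi}\sin\frac{j\pi}{n+1}$ satisfies $\bxi^*\bJ\bxi=e^{i\chi}\cos\frac\pi{n+1}\,\bxi^*\bxi$ for every real $\chi$. So the angle of $\lam_t$ approaches the largest possible value as $\epsilon\to0$. After the repackaging of Lemma~\ref{lem:angle}, these markets approach the supremum of Theorem~\ref{th:main}.
\end{example}

\subsection{Asymmetry and price manipulation}

None of these pricing rules can be manipulated, in the following sense. Add a deterministic schedule $\bx_1,\dots,\bx_N$ to the order flow, holding all other orders fixed. It displaces prices by $-\bd_t=\sum_{s\le t}\lam_s\bx_s$, with $\bd_0=0$. Summing identity \eqref{eq:square} of App.~\ref{app:sol} over $t$ gives its impact cost:
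\[
\sum_t\bx_t^\top\sum_{s\le t}\lam_s\bx_s=\frac12\sum_t(\bd_t-\bM_t\bd_{t-1})^\top\bW_t(\bd_t-\bM_t\bd_{t-1}).
\]
This is positive for every non-zero schedule. There is no conflict with \cite{HS04,SL19}, since each $\lam_t$ is used only once.

\begin{remark}
Positivity of costs alone would give no bound below $1$ on $\alpha$. With two auctions it holds for any $\lam_1$ with positive definite symmetric part, once $\lam_2$ is a large enough multiple of $\id$. The constant in Theorem~\ref{th:main} is therefore a consequence of price efficiency as well.
\end{remark}

\section{Implications}\label{sec:imp}

Suppose that one observes many independent repetitions of a market and regresses $\Delta\bp_t=\bp_t-\bp_{t-1}$ on $\by_t$, for a fixed $t$. Least squares recovers $\lam_t$, with no residual. The Kyle estimator of \cite{GMBB18} tends instead to $k\bH_t$, where $k$ is a fitted scalar and $\bH_t$ is the SPD solution of
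\[
\bH_t\omd_t\bH_t=\bm\Pi_t,\qquad \bm\Pi_t=\avg[\Delta\bp_t\Delta\bp_t^\top].
\]
The quadratic loss of \cite{GMBB18} involves a weight matrix. We take it to be $\bm\Pi_t^{-1}$, which makes the loss invariant under \eqref{eq:basis}, and we define the fraction of variance missed by the estimator as
\[
\ell_t=\min_{k\in\mathbb R}\ \frac1n\,\avg\big[(\Delta\bp_t-k\bH_t\by_t)^\top\bm\Pi_t^{-1}(\Delta\bp_t-k\bH_t\by_t)\big].
\]
The normalisation is such that $k=0$ would give $1$. The following result is proved in App.~\ref{app:est}.

\begin{theorem}[Loss of the Kyle estimator]\label{th:loss}
Consider the linear equilibrium of any market.
\begin{enumerate}
\item For every $t$, $\ell_t<1/9$, and $\ell_t=0$ if and only if $\lam_t$ is symmetric.
\item If $n=2$, then $\ell_t<1/28$.
\end{enumerate}
For every even $n$ and all $1\le t<N$, the supremum of $\ell_t$ over markets is at least $1/28$. In particular, it equals $1/28$ for $n=2$.
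\end{theorem}

By Proposition~\ref{prop:generic}, the estimator is inconsistent at the first auction of a generic two-auction market with $n\ge2$. Still, its loss is bounded by a small constant in every dimension, although $\lam_t$ can be almost antisymmetric when $n$ is large. A good fit of a symmetric model is thus weak evidence for symmetric impact.

\begin{remark}[Treasury futures]
The asymmetries reported in \cite{GMBB18} for the least-squares estimator are $0.31$ for four contracts and $0.186$ on average for pairs. If their norm is read as the Frobenius norm, these values are to be compared with $\cos(\pi/5)\approx0.81$ and $\cos(\pi/3)=0.5$. Their size alone does not contradict a Kyle equilibrium. We do not claim that the present mechanism explains them, nor that the extremal markets are realistic.
\end{remark}

\section{Conclusion}

We have found where the symmetry theorem of \cite{GMBB18} stops. Uniqueness of the linear equilibrium survives any number of auctions with arbitrary non-degenerate noise covariances. Symmetry is guaranteed at the last auction, and at every earlier one it is replaced by the optimal bound $\alpha<\cos(\pi/(n+1))$. The Kyle estimator is more robust than the theorem that motivated it: its large-sample loss, weighted by the inverse return covariance, stays below $1/9$.

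Some questions remain. We have not found the optimal constant in Theorem~\ref{th:loss} for $n\ge3$, and we have not treated other weights in the loss. It would also be useful to have the analogue of Theorem~\ref{th:main} when the noise covariances are only allowed to vary within a prescribed range.

\appendix

\section{Solution of the sequential model}\label{app:sol}

We first record two algebraic facts. Eq.~\eqref{eq:MM} implies
\begin{equation}\label{eq:filter}
\sig_t=\sig_{t-1}-\lam_t\omd_t\lam_t^\top=\bM_t\sig_{t-1}\bM_t^\top+\lam_t\om_t\lam_t^\top .
\end{equation}
Eq.~\eqref{eq:IT} implies that, for all vectors $\bd,\bx$ and for $\be=\bd-\lam_t\bx$,
\begin{equation}\label{eq:square}
\bx^\top\be+\tfrac12\be^\top\bA_t\be=\tfrac12\bd^\top\bA_{t-1}\bd-\tfrac12(\be-\bM_t\bd)^\top\bW_t(\be-\bM_t\bd).
\end{equation}
Indeed, both sides equal $\be^\top\bK_t\bd-\frac12\be^\top\bW_t\be$.

\subsection{Optimality of the two agents}

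\begin{proof}[Proof of Proposition~\ref{prop:eqs}]
Write $\bd_t=\bv-\bp_t$. Suppose that \eqref{eq:MM} and \eqref{eq:IT} hold. Eq.~\eqref{eq:MM} is the Gaussian conditioning formula, so prices are efficient. For an arbitrary strategy put $\be_t=\bd_{t-1}-\lam_t\bx_t$, so that $\bd_t=\be_t-\lam_t\bu_t$, with $\bu_t$ centred and independent of $(\bx_t,\be_t)$. Summing \eqref{eq:square} shows that the expected profit is a constant minus
\[
\tfrac12\sum_t\avg\big[(\be_t-\bM_t\bd_{t-1})^\top\bW_t(\be_t-\bM_t\bd_{t-1})\big].
\]
It is maximal for $\bx_t=\bB_t\bd_{t-1}$.

Conversely, consider a linear equilibrium. We can write $\bx_t=\bB_t\bd_{t-1}+\bh_t$ with $\bh_t$ affine in the past order flows. The vector $(\bv,\by_1,\dots,\by_t)$ is a non-degenerate Gaussian. Hence $\sig_t\succ0$, and affine identities that hold almost surely hold everywhere. Gaussian conditioning gives \eqref{eq:MM} and $\bp_t=\bp_{t-1}+\lam_t(\by_t-\bh_t)$. In particular $\bM_t=\sig_t\sig_{t-1}^{-1}$ is invertible.

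We argue by backward induction. Assume that $\lam_s$ is invertible, $\bh_s=0$ and \eqref{eq:IT} holds for all $s>t$. By \eqref{eq:square}, following the equilibrium rule after auction $t$ earns $\frac12\bd_t^\top\bA_t\bd_t$ plus a constant, in conditional expectation. Up to a constant, an order $\bx$ at auction $t$ is therefore worth
\[
f(\bx)=\bx^\top\be+\tfrac12\be^\top\bA_t\be,\qquad \be=\bd_{t-1}-\lam_t(\bx-\bh_t).
\]
The equilibrium order, for which $\be=\bM_t\bd_{t-1}$, must maximise $f$ for every value of $(\bv,\by_1,\dots,\by_{t-1})$. Otherwise a fixed increment would improve it on an open set, which has positive probability. Note that $\bd_{t-1}$ ranges over $\mathbb R^n$ for each fixed past.

If $\lam_t\bm z=0$, adding $s\bm z$ to the equilibrium order changes $f$ by $s\,\bm z^\top\bM_t\bd_{t-1}$. This must vanish for all $\bd_{t-1}$, so $\bm z=0$ and $\lam_t$ is invertible. Using $\be$ as the variable,
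\[
f=\be^\top(\bK_t\bd_{t-1}+\bh_t)-\tfrac12\be^\top\bW_t\be .
\]
Maximality gives $\bW_t\succeq0$ and $\bW_t\bM_t\bd_{t-1}=\bK_t\bd_{t-1}+\bh_t$ for all $\bd_{t-1}$. So $\bh_t=0$ and $\bW_t\bM_t=\bK_t$. In particular $\bW_t$ is invertible, and \eqref{eq:IT} holds at $t$.
\end{proof}

\subsection{Uniqueness of the linear equilibrium}

Consider two linear equilibria of the same market. We mark the second with primes and write $\delta\bA_t=\bA_t-\bA_t'$, and likewise for the other matrices.

\begin{lemma}[Monotonicity]\label{lem:mono}
For each $t$,
\[
\tr(\delta\bA_t\,\delta\sig_t)\ge\tr(\delta\bA_{t-1}\,\delta\sig_{t-1}),
\]
and equality implies $\lam_t=\lam_t'$ and $\bB_t=\bB_t'$.
\end{lemma}

\begin{proof}
We omit the index $t$ except on $\bA$ and $\sig$. By \eqref{eq:IT},
\[
\bA_{t-1}=\delta\bM^\top\bW\delta\bM+\bM'^\top\bK+\bK^\top\bM'-\bM'^\top\bW\bM'.
\]
Multiply by $\sig'_{t-1}$ and take the trace. Using $\bM'\sig'_{t-1}=\sig'_t$, Eq.~\eqref{eq:filter} and $\bK+\bK^\top-\bW=\bA_t$, we get
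\begin{equation}\label{eq:cross}
\tr(\bA_{t-1}\sig'_{t-1})-\tr(\bA_t\sig'_t)=\rho+\tr(\bW\lam'\om\lam'^\top),
\end{equation}
where $\rho=\tr(\delta\bM^\top\bW\delta\bM\,\sig'_{t-1})$. Add to \eqref{eq:cross} the same identity with the equilibria exchanged. Then subtract the two identities in which an equilibrium is compared with itself. This gives
\begin{align*}
\tr(\delta\bA_t\,\delta\sig_t)-\tr(\delta\bA_{t-1}\,\delta\sig_{t-1})
&=\rho+\rho'+\tr\big[\delta\bW(\lam'\om\lam'^\top-\lam\om\lam^\top)\big]\\
&=\gamma+\gamma',
\end{align*}
where
\[
\gamma=\rho+\tr\big[\delta\bW(\lam'-\lam)\om\lam'^\top\big],
\]
and $\rho',\gamma'$ are obtained by exchanging the equilibria. The last equality holds because $\lam'\om\lam^\top-\lam\om\lam'^\top$ is antisymmetric.

It remains to bound $\gamma$. Put
\[
\bY=\delta\bW\,\bV',\qquad \bZ=\delta\bM\,\lam'=\bV\bK\lam'-\bV',\qquad \bm\Theta=\om+\bQ'\succ0 .
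\]
Then $\bY+\bW\bZ=\bK\lam'-\id$, so $\lam'-\lam=\lam(\bY+\bW\bZ)$. By \eqref{eq:fact}, $\om\lam'^\top=\bm\Theta\bV'$. By \eqref{eq:filter}, $\sig'_{t-1}\succeq\lam'\bm\Theta\lam'^\top$. Therefore
\[
\gamma\ge\tr\big[(\bZ^\top\bW\bZ+\bY^\top\lam\bY+\bY^\top\lam\bW\bZ)\,\bm\Theta\big].
\]
Only the symmetric part of $\lam$ contributes to the middle term, and $\lam+\lam^\top-\lam\bW\lam^\top=\lam\bA_t\lam^\top\succeq0$. Hence
\[
\gamma\ge\tfrac12\tr\big[\big(\bZ^\top\bW\bZ+(\bZ+\lam^\top\bY)^\top\bW(\bZ+\lam^\top\bY)\big)\bm\Theta\big]\ge0 .
\]
In the same way $\gamma'\ge0$. If $\gamma=0$, then $\bZ=\bY=0$, so $\bM=\bM'$ and $\bW=\bW'$. It follows that $\bK=\bW\bM$ and $\bB=\bK(\id-\bM)$ agree in the two equilibria.
\end{proof}

Since $\delta\sig_0=0$ and $\delta\bA_N=0$, the non-decreasing sequence $\tr(\delta\bA_t\,\delta\sig_t)$ starts and ends at zero. All the inequalities are thus equalities, which proves the uniqueness in Theorem~\ref{th:unique}.

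\subsection{Existence of the linear equilibrium}\label{app:exist}

\paragraph{One backward step} Let $\bA_t\succeq0$, $\sig_t\succ0$ and $\bW\succ0$ be given. Since $\bW\sig_t$ has positive eigenvalues, the Lyapunov equation
\begin{equation}\label{eq:lyap}
\bW\sig_t\bm X+\bm X\sig_t\bW=\bW+\bA_t
\end{equation}
has a unique symmetric solution $\bm X$, which depends continuously on the data. We call $\bW$ \emph{admissible} if $0\prec\bm X\prec\sig_t^{-1}$. Large multiples of $\id$ are admissible, because $\bm X$ then tends to $\frac12\sig_t^{-1}$. For admissible $\bW$, define
\begin{gather*}
\sig_{t-1}=\bm X^{-1},\qquad \bM_t=\sig_t\bm X,\qquad \bK_t=\bW\bM_t,\qquad \bB_t=\bK_t(\id-\bM_t),\\
\om_t=\bK_t(\sig_t-\sig_t\bm X\sig_t)\bK_t^\top\succ0,\qquad \bA_{t-1}=\bK_t^\top\bW^{-1}\bK_t .
\end{gather*}
Then \eqref{eq:IT} holds with $\bW_t=\bW$. So does \eqref{eq:MM}, because
\[
\lam_t\omd_t\lam_t^\top=\sig_t-\sig_t\bm X\sig_t+(\id-\bM_t)\sig_{t-1}(\id-\bM_t)^\top=\sig_{t-1}-\sig_t=\sig_{t-1}\bB_t^\top\lam_t^\top .
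\]
Conversely, by \eqref{eq:IT} and \eqref{eq:filter}, every auction of an equilibrium is of this form, with $\bm X=\sig_{t-1}^{-1}$.

\paragraph{Openness} Starting from $\bA_N=0$ and performing $N$ such steps defines a continuous map
\[
(\sig_N,\bW_1,\dots,\bW_N)\longmapsto(\sig_0,\om_1,\dots,\om_N)
\]
on a non-empty open set of $(N+1)$-tuples of symmetric matrices. Its image is the set of markets that have a linear equilibrium. The map is injective by uniqueness, so its image is open by Brouwer's invariance of domain.

\paragraph{Closedness} Take a sequence of markets in the image that converges to a market. By Proposition~\ref{prop:contr}, $\bQ_t\preceq\om_t$. The matrix $\bM_t=\sig_t\sig_{t-1}^{-1}=\bV_t\bK_t$ is similar to $\bK_t\bV_t=(\id+\bQ_t\om_t^{-1})^{-1}$, so its eigenvalues lie in $[\frac12,1)$. Hence $2^{-t}\sig_0\preceq\sig_t\preceq\sig_0$. It follows in turn that $\bB_t$, $\lam_t$, $\bM_t$ and $\bV_t=\bM_t\lam_t$ are bounded along the sequence. Finally, by \eqref{eq:IT} and \eqref{eq:fact},
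\[
\bK_t^\top=\bA_t+\bW_t\lam_t\bB_t=\bA_t+(\id+\bQ_t\om_t^{-1})\bB_t,\qquad \bA_{t-1}=\bK_t^\top\bM_t .
\]
So $\bK_t$, $\bA_t$ and $\bW_t$ are bounded, by backward induction. Along a subsequence all these matrices converge, with $\lam_t$ and $\bW_t$ invertible in the limit. The limit solves \eqref{eq:MM} and \eqref{eq:IT}.

The image is non-empty, open and closed in the connected set of all markets. This completes the proof of Theorem~\ref{th:unique}. \qed

\subsection{Markets with a prescribed impact matrix}\label{app:real}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Define auction $t$ by
\[
\lam_t=\bV(\id+\bQ\om^{-1}),\qquad \bB_t=\bK_t(\id-\bV\bK_t),\qquad \bA_t=\bK_t+\bK_t^\top-\bV^{-1}.
\]
Then \eqref{eq:IT} holds at $t$, with $\bW_t=\bV^{-1}$. The computation leading to \eqref{eq:defect} and the assumption on the norm give $\bA_t\succ0$. Moreover $\bB_t\lam_t=\id-\bK_t\bV=\bQ(\om+\bQ)^{-1}$, so $\bB_t$ is invertible. With $\sig_{t-1}=\bB_t^{-1}\bQ\bB_t^{-\top}$, $\om_t=\om$ and $\sig_t=\bM_t\sig_{t-1}$, Eq.~\eqref{eq:MM} holds, and $\sig_t\succ0$ by \eqref{eq:filter}.

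The earlier auctions are obtained from the backward step of App.~\ref{app:exist}. For the later ones, take a one-asset equilibrium with $N-t$ auctions, with coefficients $\lambda_s,b_s,\sigma_s,\omega_s,a_s$. Choose the units of price and quantity so that $\sigma_0=a_0=1$. For $s=1,\dots,N-t$, set
\begin{gather*}
\lam_{t+s}=\lambda_s\bA_t^{-1},\qquad \bB_{t+s}=b_s\bA_t,\qquad \bA_{t+s}=a_s\bA_t,\\
\sig_{t+s}=\sigma_s\sig_t,\qquad \om_{t+s}=\omega_s\bA_t\sig_t\bA_t .
\end{gather*}
Then \eqref{eq:MM} and \eqref{eq:IT} reduce to the scalar equations. (For $N=t+1$ this is simply $\om_N=\bA_t\sig_t\bA_t$.)

For the last statement, write $\bC=\bE\bD\bE^{-1}$ with $\bE$ real and $\bD$ diagonal. Take $\bV=\id$, $\bQ=\bE\bD\bE^\top$ and $\om=\bE\bE^\top$.
\end{proof}

\section{The largest possible asymmetry}\label{app:asym}

The next lemma is a consequence of the theory surveyed in \cite{GW03}. We include a direct proof, which also produces real extremal matrices.

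\begin{lemma}\label{lem:sector}
Let $n\ge2$ and $\bq\in(0,1)^n$. If $\bC$ is a real matrix with eigenvalues $q_1,\dots,q_n$ and $\|\bC\|<1$, then $\theta(\id+\bC)<\frac\pi2-\varphi(\bq)$. If the $q_j$ are distinct, such matrices come arbitrarily close to this bound.
\end{lemma}

\begin{proof}
\emph{Points on the circle.} Put $r_j=(1-q_j)/(1+q_j)$ and
\[
b(z)=-z\prod_{j=1}^n\frac{q_j-z}{1-q_jz},\qquad F(\varphi)=\varphi+\sum_{j=1}^n\arg(\cos\varphi+ir_j\sin\varphi),
\]
with arguments in $[0,\pi]$ for $\varphi\in[0,\pi]$. A direct computation gives $b(-e^{-2i\varphi})=e^{-2iF(\varphi)}$. We have $F'>0$, $F(0)=0$ and $F(\pi-\varphi)=(n+1)\pi-F(\varphi)$. The $n+1$ solutions of $b(z)=1$ are therefore
\[
\zeta_k=-e^{-2i\varphi_k},\qquad \varphi_k=F^{-1}(k\pi),\qquad k=0,\dots,n .
\]
Here $\zeta_0=-1$, $\varphi_1=\varphi(\bq)$, $\varphi_n=\pi-\varphi_1$, and
\begin{equation}\label{eq:arg}
1+\zeta_k=2\sin\varphi_k\;e^{i(\pi/2-\varphi_k)} .
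\end{equation}
The rational function $1/(1-b)$ vanishes at infinity and has simple poles at the $\zeta_k$, so
\begin{equation}\label{eq:pf}
\frac1{1-b(z)}=\sum_{k=0}^n\frac{m_k}{1-\bar\zeta_kz},\qquad m_k=\frac1{\zeta_kb'(\zeta_k)}=\frac1{F'(\varphi_k)}>0 .
\end{equation}
Taking $z=0$ gives $\sum_km_k=1$. Also $\zeta_{n+1-k}=\bar\zeta_k$ and $m_{n+1-k}=m_k$, with indices modulo $n+1$.

\emph{Upper bound.} Let $\bR_k=(\id-\bar\zeta_k\bC)^{-1}$. By the Cayley--Hamilton theorem $b(\bC)=0$, so \eqref{eq:pf} gives $\sum_km_k\bR_k=\id$. Since $\bR_k-\id=\bar\zeta_k\bC\bR_k$ and $\bC$ is invertible, we also get $\sum_km_k\bar\zeta_k\bR_k=0$. The matrices
\[
\bE_k=m_k(\bR_k+\bR_k^*-\id)=m_k\bR_k^*(\id-\bC^\top\bC)\bR_k\succ0
\]
thus satisfy $\sum_k\bE_k=\id$ and
\[
\sum_k\zeta_k\bE_k=\bC\sum_km_k\bR_k+\Big(\sum_km_k\bar\zeta_k\bR_k\Big)^*=\bC .
\]
As $1+\zeta_0=0$, it follows that
\[
\bxi^*(\id+\bC)\bxi=\sum_{k=1}^n(1+\zeta_k)\,\bxi^*\bE_k\bxi .
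\]
For $\bxi\neq0$, this is a combination with positive coefficients of $n\ge2$ numbers. By \eqref{eq:arg}, their arguments are distinct and at most $\frac\pi2-\varphi_1$ in absolute value. The strict bound follows, since the maximum defining $\theta$ is attained.

\emph{Sharpness.} On $\mathbb C^{n+1}$, with standard basis $\be_0,\dots,\be_n$, let $\bU=\diag(\zeta_0,\dots,\zeta_n)$ and $\bm w=\sum_k\sqrt{m_k}\,\be_k$. The antilinear involution $\be_k\mapsto\be_{n+1-k}$ commutes with $\bU$ and fixes $\bm w$. So there is an orthonormal basis, starting with $\bm w$, in which $\bU$ is a real orthogonal matrix. Let $\bC_0$ be its lower right $n\times n$ block, which is real with $\|\bC_0\|\le1$. By Cramer's rule and \eqref{eq:pf},
\[
\frac{\det(\id-z\bC_0)}{\det(\id-z\bU)}=\bm w^*(\id-z\bU)^{-1}\bm w=\frac1{1-b(z)} .
\]
The right side vanishes at each $z=1/q_j$, so the $n$ distinct numbers $q_j$ are the eigenvalues of $\bC_0$. The vector $\bxi=\sqrt{m_0}\,\be_1-\sqrt{m_1}\,\be_0$ is orthogonal to $\bm w$. Hence
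\[
\bxi^*(\id+\bC_0)\bxi=\bxi^*(\id+\bU)\bxi=m_0(1+\zeta_1),
\]
whose argument is $\frac\pi2-\varphi_1$. After a real orthogonal change of basis, $\bC_0$ is upper triangular with diagonal $\bq$. For $0<\epsilon<1$, the matrix $(1-\epsilon)\bC_0+\epsilon\diag(\bq)$ has the same eigenvalues and norm less than $1$. It tends to $\bC_0$ as $\epsilon\to0$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:fact}, $\theta(\lam_t)=\theta(\id+\bC_t)$. Proposition~\ref{prop:contr} and Lemmas~\ref{lem:angle} and~\ref{lem:sector} then give $\alpha(\lam_t)\le\sin\theta(\lam_t)<\cos\varphi(\bq)$.

For the second statement, take a matrix $\bC$ that almost attains the bound of Lemma~\ref{lem:sector}. It is diagonalisable, since its eigenvalues are distinct. Proposition~\ref{prop:real} gives a market with $\lam_t=\id+\bC$ and informed ratios $\bq$. By Lemma~\ref{lem:angle}, a change of basis \eqref{eq:basis} brings $\alpha(\lam_t)$ arbitrarily close to $\sin\theta(\id+\bC)$, without changing $\bq$.

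The last statement follows because $\varphi(\bq)>\pi/(n+1)$, with convergence to $\pi/(n+1)$ as $\bq\to0$.
\end{proof}

\section{Estimation}\label{app:est}

\begin{proof}[Proof of Theorem~\ref{th:loss}]
For $t=N$, $\lam_N$ is SPD and equals $\bH_N$, so $\ell_N=0$. Let $t<N$, and omit the index. By \eqref{eq:basis} we may assume that $\omd=\id$ and that $\om$ is diagonal. Then $\bQ\om^{-1}=\bD:=\diag(\bq)$, and \eqref{eq:fact} reads $\lam=\bV\bG$ with $\bG=\id+\bD$. Moreover $\bH=(\lam\lam^\top)^{1/2}$, so $\lam=\bH\bO$ with $\bO$ orthogonal, and
\begin{equation}\label{eq:ell}
\ell=\min_k\frac1n|\bO-k\id|^2=1-\Big(\frac{\tr\bO}n\Big)^2 .
\end{equation}
If $\bO\bxi=e^{i\beta}\bxi$ with $\bxi\ne0$, then $\bxi^*\lam\bxi=e^{i\beta}\bxi^*\bH\bxi$ has positive real part by Proposition~\ref{prop:contr}. So $\cos\beta>0$. As $\bO$ is normal, $\bO+\bO^\top\succ0$. In particular $\ell=0$ if and only if $\bO=\id$, that is, if and only if $\lam$ is symmetric.

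\emph{Any dimension.} The matrix $\bG\bO^\top=\bV^{-1}\bH$ is a product of two SPD matrices, so it has positive eigenvalues $s_1,\dots,s_n$. Its inverse is $\bO\bG^{-1}$. Therefore
\[
\tr\big[\bO(\bG+2\bG^{-1})\big]=\sum_j\Big(s_j+\frac2{s_j}\Big)\ge2\sqrt2\,n .
\]
The entries of the diagonal of $\bG$ lie in $(1,2)$, so $\bG+2\bG^{-1}\prec3\id$, as in the usual proof of the Kantorovich inequality. Since $\bO+\bO^\top\succ0$, the left side is less than $3\tr\bO$. Thus $\tr\bO/n>2\sqrt2/3$, and $\ell<1/9$ by \eqref{eq:ell}.

\emph{Two assets.} Here $\bO$ is a rotation by an angle $\beta$, and $\ell=\sin^2\beta$. We may assume $q_1<q_2$, since $\lam$ is symmetric when $q_1=q_2$. From $\lam=\bH\bO$ we get $|\Lambda_{12}-\Lambda_{21}|=|\sin\beta|\tr\bH$ and $\tr\lam=\cos\beta\tr\bH$. With $c^2=V_{12}^2/(V_{11}V_{22})$, this gives
\begin{equation}\label{eq:tan}
\tan^2\beta=\frac{V_{12}^2(q_2-q_1)^2}{\big(V_{11}(1+q_1)+V_{22}(1+q_2)\big)^2}\le\frac{c^2(q_2-q_1)^2}{4(1+q_1)(1+q_2)} .
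\end{equation}
The condition $\|\bC\|<1$ is equivalent to $\bD\bV\bD\prec\bV$, that is, to
\begin{equation}\label{eq:corr}
c^2<\frac{(1-q_1^2)(1-q_2^2)}{(1-q_1q_2)^2}.
\end{equation}
Hence
\[
\tan^2\beta<\frac{(1-q_1)(1-q_2)}4\Big(\frac{q_2-q_1}{1-q_1q_2}\Big)^2\le\frac{(1-q_2)q_2^2}4\le\frac1{27},
\]
which gives $\ell<1/28$.

\emph{Lower bound.} Take $\om=\bG^{-1}$ and $\bQ=\id-\om$. Choose $\bV$ with $V_{11}(1+q_1)=V_{22}(1+q_2)$, so that \eqref{eq:tan} is an equality, and with $c^2$ close to its bound \eqref{eq:corr}. With $q_2=2/3$ and $q_1\to0$, we can make $\tan^2\beta$ tend to $1/27$. By Proposition~\ref{prop:real}, these triples occur at auction $t$ of a market with $N$ auctions. For even $n$, take the direct sum of $n/2$ copies of the triple. This leaves $\tr\bO/n$, and hence $\ell$, unchanged.
\end{proof}

\end{document}
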